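# Limits of similarity-based clustering for KL-barycenter policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic bandits, Weissmann et al. (2025) select the best of $N$ target policies by clustering them in Hellinger distance and sampling from the KL-barycenter of each cluster. Their guarantee is strong when there are few clusters and the importance weights are small. This article determines how well such a design can be found by comparing $k$ policies at a time, with any similarity measure that ignores the names of the arms. We first construct policy sets for which two clusters give sample complexity $O(\log N/\varepsilon^2)$, while every mixture design computed from pairwise similarities needs $\Omega(N/\varepsilon^2)$ samples, whatever the estimator. Then, for sets that admit $M$ clusters with weights at most $\sigma$, we determine the minimax regret for every $k$ up to a factor $O(\sqrt{\log N})$. As a function of the sample size, the regret has a plateau. With many clusters, its asymptotic height is exactly $\cosh^{-2}((k-1)\operatorname{artanh}\sigma^{-1/2})$, which equals $1-1/\sigma$ for pairwise methods. Finally, we show that the best approximation ratio of $k$-wise methods for the KL clustering objective is $\Theta(\log N/\log k)$.

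**Keywords:** stochastic bandit, policy selection, importance sampling, clustering, minimax lower bounds.

## 1 Introduction

Importance sampling (IS) allows one dataset to serve many target distributions, provided that the sampling distribution covers all of them. In policy evaluation, this suggests grouping similar target policies and collecting one dataset per group. The clustered KL-based policy evaluation (CKL-PE) of Weissmann et al. (2025) uses the KL-barycenter of each group as its behavior policy. With $M$ clusters and maximal importance weight $\sigma_{\mathrm c}$, their Theorem 5.4 gives a sample size of order $M\sigma_{\mathrm c}^2\log(N/\delta)/\varepsilon^2$ for selecting an $\varepsilon$-optimal policy with confidence $1-\delta$. Evaluating each policy separately has $N$ in place of $M\sigma_{\mathrm c}^2$.

The gain therefore rests on the clustering step. They implement it by KMeans in Hellinger distance and observe small weights numerically. One may hope that another divergence, or a better clustering algorithm, would turn this observation into a guarantee. We study the following question:

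> *Q: If a clustering with small importance weights exists, can an equally useful design be found from similarities between the target policies? How many policies must be compared at a time?*

Consider a bandit with a finite action set $\mathcal A$, rewards in $[0,1]$ and mean rewards $Q(a)$. The value of a policy is $v(\pi)=\sum_a\pi(a)Q(a)$. Suppose that the targets can be split into $M$ clusters with weights at most $\sigma$, and that the design is computed from comparisons of at most $k$ policies. We show that the best achievable regret with $n$ samples is, up to a factor $O(\sqrt{\log N})$,

$$
\rho(n):=\sqrt{\frac{M\sigma}{n}}+\min\Big\{\gamma,\sqrt{\frac{\gamma N}{n}}\Big\},
\qquad
\gamma:=\frac1{\cosh^2\big((k-1)\operatorname{artanh}\sigma^{-1/2}\big)}. \tag{1}
$$

The first term is the rate when the good clustering is known. The second is the price of finding it from similarities.

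As long as $k=O(\sqrt\sigma)$, the number $\gamma$ is of constant order, and (1) is the rate of plain Monte Carlo. No change of divergence can therefore repair pairwise clustering in the worst case. Once $k$ exceeds roughly $\frac12\sqrt\sigma\log(4/\varepsilon)$, we have $\gamma\le\varepsilon$, and the price disappears at accuracy $\varepsilon$. This threshold depends on neither $N$ nor $M$.

**Outline.** Section 2 defines $k$-wise procedures and describes the one that attains (1). Section 3 discusses earlier work. The upper and lower bounds are stated in Section 4, and Section 5 shows that $\gamma$ is the exact height of the regret plateau. Section 6 treats the KL clustering objective. The proofs are in the appendix.

## 2 Formalization of the problem and approach

**Best-policy selection.** Let $\Pi_N=(\pi_1,\dots,\pi_N)$ be a family of target policies, indexed by $[N]=\{1,\dots,N\}$. The regret of a selected policy $\widehat\pi_n$ is

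$$\mathcal R(\widehat\pi_n):=\max_i v(\pi_i)-v(\widehat\pi_n).$$

For a cluster $C\subseteq[N]$, the KL-barycenter and the importance weights are

$$\pi_C:=\frac1{|C|}\sum_{j\in C}\pi_j,\qquad w_{i,C}(a):=\frac{\pi_i(a)}{\pi_C(a)}\le |C|\quad(i\in C),$$

with $0/0=0$. For a partition $\mathcal C$ of $[N]$, let $\sigma_{\mathrm c}(\mathcal C)$ be the largest weight in any of its clusters. We call $\Pi_N$ *$(M,\sigma)$-clusterable* if some partition into at most $M$ clusters has $\sigma_{\mathrm c}\le\sigma$. Throughout, $\sigma\ge2$, $M\ge2$ and $k\ge2$.

**Similarity-based design.** Two families $\Pi_N,\Pi_N'$ on the same action set are *$k$-equivalent* if, for every $J\subseteq[N]$ with $|J|\le k$, there is a permutation $\tau_J$ of $\mathcal A$ such that

$$\pi_j'=\pi_j\circ\tau_J\qquad\text{for all }j\in J.$$

A possibly randomized rule is *$k$-wise* if its output has the same law on $k$-equivalent families. Its running time is unrestricted.

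A 2-wise, or *pairwise*, rule may use all $f$-divergences, Rényi divergences and $\ell_p$ distances between all pairs of policies simultaneously. Linkage, spectral and center-based clustering of these distances are pairwise. So is the Hellinger KMeans of Weissmann et al. (2025, Algorithm 3), whether it is solved exactly or by Lloyd iterations with uniform or KMeans++ seeding. Indeed, it depends only on the Gram matrix of the vectors $\sqrt{\pi_i}$.

A *$k$-wise procedure* with $n$ samples has three steps.

1. A $k$-wise rule outputs indices $I_1,\dots,I_n\in[N]$.
2. Given these, actions $A_t\sim\pi_{I_t}$ and their rewards $R_t$ are drawn independently over $t$.
3. A policy is selected by an arbitrary randomized function of the data and of the *entire* family $\Pi_N$.

Drawing $I_t$ uniformly from $C$ amounts to sampling from $\pi_C$. The definition thus covers CKL-PE with a $k$-wise clustering step. It also covers weighted barycenters, overlapping clusters, unequal sample sizes and any number of clusters, combined with any estimator.

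The minimax regret is

$$\mathcal R_k^*(n):=\inf\ \sup\ \mathbb E[\mathcal R(\widehat\pi_n)].$$

The infimum is over $k$-wise procedures, which may know $M$ and $\sigma$. The supremum is over all finite action sets, all $(M,\sigma)$-clusterable families of $N$ policies, and all bandits with rewards in $[0,1]$.

**Certified clustering.** Let $T_d$ be the Chebyshev polynomial of degree $d$, and put $\theta:=\operatorname{artanh}\sigma^{-1/2}$. Since $\cosh2\theta=\frac{\sigma+1}{\sigma-1}$, we have

$$\gamma_d:=\frac{2}{1+T_d\big(\frac{\sigma+1}{\sigma-1}\big)}=\frac1{\cosh^2(d\theta)}.$$

The constant in (1) is $\gamma=\gamma_{k-1}$.

A weight $w_{i,C}$ involves all policies of $C$, so a $k$-wise rule cannot in general compute it. We replace it by a polynomial test. For $i\in C$ and $\pi_i(a)>0$, define

$$u_{i,C}(a):=\frac1{|C|}\sum_{j\in C}\min\Big\{1,\frac{\pi_j(a)}{\pi_i(a)}\Big\}\in(0,1],$$

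and set

$$q(u):=\frac12+\frac12\,T_{k-1}\Big(\frac{\sigma+1-2\sigma u}{\sigma-1}\Big),\qquad
\Phi_{i,C}:=\sum_{a:\,\pi_i(a)>0}\pi_i(a)\,q\big(u_{i,C}(a)\big).$$

The polynomial $q$ has degree $k-1$. Expanding its powers writes $\Phi_{i,C}$ as a linear combination of sums over $\mathcal A$, each involving at most $k$ policies. Hence $\Phi_{i,C}$ agrees on $k$-equivalent families, and the following procedure is $k$-wise.

> **Algorithm 1: Best-policy selection using certified clusters**
>
> **Require:** target policies $\Pi_N$, parameters $M,\sigma,k$, sample size $n\ge2M$, clipping level $B\in(0,\infty]$.
>
> 1. In a fixed enumeration of the partitions into at most $M$ clusters, take the first with $\Phi_{i,C}\le1$ for all clusters $C$ and all $i\in C$. If there is none, use a single cluster.
> 2. For each cluster $C$, collect $n_C:=\big\lceil\frac n4\big(\frac1M+\frac{|C|}N\big)\big\rceil$ pairs $(A_t^C,R_t^C)$ using $\pi_C$.
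> 3. For $i\in C$, compute $\widehat v_n(\pi_i):=\frac1{n_C}\sum_t\min\{w_{i,C}(A_t^C),B\}\,R_t^C$.
> 4. Return a policy that maximizes $\widehat v_n$.

The algorithm uses at most $n/2+M\le n$ samples. Step 1 is an exhaustive search. Its purpose is to show what $k$-wise information permits.

## 3 Related Work

**Behavior policy design.** Hanna et al. (2017) optimize a behavior policy for one target, and Chen et al. (2024) design a sampling distribution for several. The closest work is Weissmann et al. (2025). Their lower bound, Proposition 4.4, concerns the IS estimator with a single barycenter, and its example becomes easy after pairwise clustering. Our bounds hold for every $k$-wise clustering and every estimator.

The effect of policy overlap on learning is quantified by McMahan and Streeter (2009) and Eldowa et al. (2024). Maiti et al. (2026) characterize fixed designs for selection in linear bandits. In these works the learner may use the whole policy set, so the second term of (1) does not arise.

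**Clustering distributions.** Chaudhuri and McGregor (2008) obtain an $O(\log N)$ approximation for KL clustering through the Hellinger distance. This is the justification cited for the clustering step of CKL-PE. Cicalese and Laber (2018) study the computational hardness of the problem, and Kolchinsky and Tracey (2017) bound mixture entropies by pairwise divergences. Section 6 shows, without complexity assumptions, that no pairwise rule improves on the order $\log N$. The matching upper bound for general $k$ is a direct application of an inequality of Bristiel and Caputo (2024).

**Polynomial methods.** Linial and Nisan (1990) used Chebyshev polynomials to determine how well $k$-wise intersections approximate the size of a union. The duality between polynomial approximation and $k$-wise indistinguishability is developed by Bogdanov et al. (2016). Wu and Yang (2019) use moment-matched distributions with an atom at zero for support size estimation, and Ma et al. (2022) apply related tools to off-policy evaluation. Our Lemma A.2 is a discrete version of this standard construction. The contributions here are the policy families that hide the good clustering, the certificate $\Phi$ for arbitrary policies, and the resulting minimax theorems.

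## 4 Policy evaluation with $k$-wise clustering

### 4.1 Regret upper bound for certified clusters

The partition found by Algorithm 1 need not have small maximal weight. The next lemma shows that the very large weights carry at most about $\gamma$ of each target's mass.

**Lemma 4.1.** *If $\sigma_{\mathrm c}(\mathcal C)\le\sigma$, then $\Phi_{i,C}\le1$ for all $i\in C\in\mathcal C$. Conversely, if $\Phi_{i,C}\le1$, then for every $B>0$,*

$$\pi_i(w_{i,C}>B)\le\gamma+\frac\sigma B,\qquad
\sum_a\pi_i(a)\min\{w_{i,C}(a),B\}\le2\sigma+\gamma B.$$

These inequalities control the bias and the variance of the clipped estimator. A standard application of Bernstein's inequality then gives the following result. Both proofs are in Appendix A.1.

**Proposition 4.2.** *Let $n\ge2M$, $\ell:=\log(2N)$ and $r:=\sqrt{4M\sigma\ell/n}$. On every $(M,\sigma)$-clusterable family, Algorithm 1 with $B=\sigma/r$ satisfies*

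$$\mathbb E[\mathcal R(\widehat\pi_n)]\le\gamma+3\sqrt{\gamma r}+6r. \tag{2}$$

*If $\kappa:=4N\ell/n\le\gamma$, then with $B=\infty$ it satisfies*

$$\mathbb E[\mathcal R(\widehat\pi_n)]\le4r+4\sqrt{\gamma\kappa}. \tag{3}$$

### 4.2 Lower bound

Call an arm *private* to a target policy if that policy plays it and no other target does. The *private mass* of a policy is the probability it assigns to its private arms. A mixture design learns about these arms only by running that policy. The following example shows that pairwise comparisons need not reveal which policy this is.

**Example 4.3.** Let $p\ge2$ and $h=3^{p-1}$. The action set consists of three copies $V_1,V_2,V_3$ of $\mathbb F_3^p$ and a set $V_0$ of $h$ further arms. There are two kinds of target policies.

- For each linear hyperplane $H$, one policy is uniform on the complement of $H$ in $V_1$ together with the copies of $H$ in $V_2$ and $V_3$.
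- One further policy, the *outlier*, is uniform on $V_0\cup V_1$.

This gives $N=(3h+1)/2$ policies on $10h<7N$ arms. Every support has $4h$ elements. The outlier shares $2h$ arms with each other policy, and two hyperplane policies share $\frac{4h}3+\frac h3+\frac h3=2h$ arms. Consequently, *all reorderings of this family are 2-equivalent*.

A nonzero vector lies in $(h-1)/2$ of the $(3h-1)/2$ hyperplanes and outside the other $h$. The cluster of all hyperplane policies therefore has maximal weight $(3h-1)/(h-1)\le4$. With the outlier as a second cluster, Hoeffding's inequality shows that $O(\log N/\varepsilon^2)$ samples give expected regret $\varepsilon$.

However, the outlier has private mass at least $1/4$. Any pairwise procedure runs some index at most $n/N$ times in expectation, and we may place the outlier at that index. By the two-point bound of Lemma A.3, expected regret $\varepsilon<1/80$ on all bandits then requires

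$$n\ge\frac{N}{1600\,\varepsilon^2}.$$

An outlier can be hidden from comparisons of higher order as well. The construction is given in Appendix A.3.

**Proposition 4.4.** *Let $N\ge2k+1$. There are a number $g>0$ with*

$$g\ge\Big(1-\frac{4k^2}{N-1}\Big)\gamma_k$$

*and mutually $k$-equivalent families $\Pi_N^{(1)},\dots,\Pi_N^{(N)}$ with the following properties. In $\Pi_N^{(o)}$, policy $o$ has private mass $g$, and the partition $\{\{o\},[N]\setminus\{o\}\}$ has $\sigma_{\mathrm c}\le\sigma$.*

For the criterion $M\sigma_{\mathrm c}^2$ of Weissmann et al., any positive private mass is harmful. Even comparing almost half of the policies at a time does not help.

**Corollary 4.5.** *Let $k\le(N-1)/2$. For every $k$-wise clustering rule there is a family on which some partition has $|\mathcal C|\,\sigma_{\mathrm c}(\mathcal C)^2\le8$, while the output of the rule satisfies*

$$\mathbb E\big[|\mathcal C|\,\sigma_{\mathrm c}(\mathcal C)^2\big]\ge N.$$

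*Proof.* Apply Proposition 4.4 with $\sigma=2$. On $\Pi_N^{(o)}$, the weight of a private arm of $o$ equals the size of the cluster containing $o$. For a fixed partition, the average of the criterion over $o$ is therefore at least

$$\frac{|\mathcal C|}{N}\sum_{C\in\mathcal C}|C|^3\ge\frac{N^2}{|\mathcal C|}\ge N.$$

The law of $\mathcal C$ does not depend on $o$, so some $o$ attains this bound in expectation. ∎

The bound is exact, since the partition into singletons always has criterion $N$.

### 4.3 The minimax rate

Propositions 4.2 and 4.4 lead to our first main result, proved in Appendix A.4.

**Theorem 4.6.** *Let $N\ge M\sigma$ and $n\ge M\sigma$, and let $\rho$ be as in (1). For every $k\ge2$,*

$$\frac1{300}\,\rho(n)\ \le\ \mathcal R_k^*(n)\ \le\ 16\,\rho\Big(\frac n{\log(2N)}\Big).$$

In terms of the sample size needed for expected regret $\varepsilon$, there are two regimes.

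- If $\varepsilon\ge2\gamma$, then $O(M\sigma\log N/\varepsilon^2)$ samples suffice by (2).
- If $\varepsilon<\gamma/300$, then $\Omega((M\sigma+\gamma N)/\varepsilon^2)$ samples are necessary, and $O(\log N)$ times this number is sufficient.

For fixed $M,\sigma,k$, the dependence on $N$ thus jumps from at most logarithmic to at least linear as $\varepsilon$ crosses the scale $\gamma$. This happens already for two clusters.

**Remark 4.7.** The regret lower bounds also hold for strictly positive targets, such as softmax policies. Mixing every target with a fraction $\lambda$ of the uniform policy preserves $k$-equivalence and clusterability. It changes values by at most $\lambda$, and the law of the data by at most $n\lambda$ in total variation, so we may let $\lambda\to0$.

Mixing the *behavior* policies with the uniform policy, as in safe importance sampling, does not help either. We can append arms of reward zero that no target plays. With sufficiently many of them, all uniform draws fall on these arms with probability arbitrarily close to one.

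## 5 The exact regret floor

Theorem 4.6 shows that the regret stalls at order $\gamma$ for $n$ between about $M\sigma/\gamma^2$ and $N/\gamma$. With many clusters, we can identify the constant. Instead of hiding a single outlier, we hide a whole group of them among groups that are well covered by their barycenters.

**Lemma 5.1.** *Let $b\ge4k^2$ be an integer. There are $k$-equivalent families $F=(F_1,\dots,F_b)$ and $G=(G_1,\dots,G_b)$ such that:*

1. *all policies $F_x$ have the same private mass $g\ge(1-4k^2/b)\,\gamma$;*
2. *the family $G$, taken as one cluster, has weights at most $\sigma$.*

**Theorem 5.2.** *Let $n\ge2M$ and $b:=\lfloor\min\{M/2,\sqrt N\}\rfloor$, and let $r$ be as in Proposition 4.2. Then*

$$\gamma\Big(1-\frac{4k^2+1}{b}-\frac n{b^2}\Big)\ \le\ \mathcal R_k^*(n)\ \le\ \gamma+3\sqrt{\gamma r}+6r.$$

*In particular, fix $k$ and $\sigma$, and let $N\to\infty$ with $M\log N=o(n)$ and $n=o(\min\{M^2,N\})$. Then*

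$$\mathcal R_k^*(n)\ \longrightarrow\ \frac1{\cosh^2\big((k-1)\operatorname{artanh}\sigma^{-1/2}\big)}.$$

The proofs are in Appendix B. The conditions hold, for instance, when $M$ is of order $\sqrt N$ and $n$ is of order $N^{3/4}$. In this regime the regret tends to zero if the good clustering is known, while the best pairwise procedure has limiting regret $1-1/\sigma$. The limiting regret is at most $\varepsilon\in(0,1)$ if and only if

$$k\ \ge\ 1+\frac{\operatorname{arcosh}\varepsilon^{-1/2}}{\operatorname{artanh}\sigma^{-1/2}}.$$

For large $\sigma$ and small $\varepsilon$, the right-hand side is approximately $\frac12\sqrt\sigma\log(4/\varepsilon)$.

**Remark 5.3.** Weissmann et al. suggest eliminating clusters sequentially. The lower bound of Theorem 5.2 holds, with the same proof, if the sampling may become arbitrary after the first nonzero reward. Until that time all IS estimates are zero. Hence an elimination scheme that starts from a $k$-wise clustering and is driven by these estimates alone has the same floor.

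## 6 $k$-wise clustering for the KL objective

Hellinger clustering is meant as a proxy for minimizing the KL objective

$$D(\mathcal C):=\sum_{C\in\mathcal C}D(C),\qquad D(C):=\sum_{i\in C}\mathrm D_{\mathrm{KL}}(\pi_i\Vert\pi_C).$$

Let $D_M^*$ be its minimum over partitions into at most $M$ clusters. The families of Lemma 5.1 also determine how good any $k$-wise proxy can be.

**Theorem 6.1.** *Let $2\le k\le N$.*

1. *For every $M$, there is a $k$-wise rule that returns at most $M$ clusters and satisfies, on every family,*
$$D(\mathcal C)\le\frac{\log N}{\log k}\,D_M^*.$$
2. *Let $N\ge100k^4$ and $M=\lfloor\sqrt N\rfloor+1$. For every $k$-wise rule, even one that may return up to $N^{3/4}$ clusters, there is a family with $D_M^*>0$ and*
$$\mathbb E[D(\mathcal C)]\ge\frac1{128}\,\frac{\log N}{\log k}\,D_M^*.$$

The proof is in Appendix C. If $N<100k^4$, then $\log N/\log k<11$. The best approximation ratio is therefore $\Theta(\log N/\log k)$ over the whole range of $k$. In particular, the guarantee of Chaudhuri and McGregor (2008) is optimal in order among pairwise methods.

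## 7 Conclusion

We determined how far clustered KL-barycenter design can be improved through better similarity measures. For the KL objective, the Hellinger distance is already the best pairwise choice up to a constant. For policy selection, no pairwise choice beats Monte Carlo by more than a logarithmic factor in the worst case. The answer to Question Q is that about $\frac12\sqrt\sigma\log(4/\varepsilon)$ policies must be compared at a time.

The obstruction concerns the information used by the design. Methods that inspect the importance weights directly can avoid it. For example, on an $(M,\sigma)$-clusterable family, the behavior policy proportional to $\max_i\pi_i$ has weights at most $\sum_a\max_i\pi_i(a)\le M\sigma$. This sum is the quantity studied by McMahan and Streeter (2009).

Three questions remain open: the logarithmic gap in Theorem 4.6, the exact floor for bounded $M$, and the number of arms needed for the lower bounds. Example 4.3 uses $O(N)$ arms, but our general constructions do not control this number.

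## References

- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024. arXiv:2109.06009.
- K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.
- Y. Chen, A. Pacchiano and I. Paschalidis. Multiple-policy evaluation via density estimation. arXiv preprint, 2024.
- F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
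- J. Hanna, P. Thomas, P. Stone and S. Niekum. Data-efficient policy evaluation through behavior policy search. *ICML*, 2017.
- A. Kolchinsky and B. Tracey. Estimating mixture entropy with pairwise distances. *Entropy* 19(7):361, 2017.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.
- C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022. arXiv:2101.07781.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- H. B. McMahan and M. Streeter. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.
- T. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
- S. Weissmann, T. Freihaut, C. Vernade, G. Ramponi and L. Döring. Clustered KL-barycenter design for policy evaluation. arXiv:2503.02735, 2025.
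- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

## A Proofs of Section 4

### A.1 Proofs of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* On $[1/\sigma,1]$, the argument of $T_{k-1}$ in $q$ lies in $[-1,1]$, so $0\le q\le1$ there.

Suppose that $C$ has weights at most $\sigma$ and that $\pi_i(a)>0$. For each $j\in C$,

$$\min\Big\{1,\frac{\pi_j(a)}{\pi_i(a)}\Big\}\ge\frac{\pi_j(a)}{\max_{l\in C}\pi_l(a)}.$$

Averaging over $j$ gives $u_{i,C}(a)\ge\pi_C(a)/\max_{l\in C}\pi_l(a)\ge1/\sigma$. Hence $\Phi_{i,C}\le1$.

For the converse, note that all roots of $1+T_{k-1}$ are real and lie in $[-1,1)$. Thus $q(u)=c\prod_j(u_j-u)$ with $c>0$ and $u_j\in(1/\sigma,1]$. On $[0,1/\sigma]$, the function $q$ is positive and $-\log q$ is convex, so $1/q$ is convex. The values of $1/q$ at the two endpoints are $\gamma$ and $1$. Therefore

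$$1\le(\gamma+\sigma u)\,q(u)\qquad\text{for }0\le u\le1/\sigma. \tag{4}$$

Write $u=u_{i,C}(a)$ and $w=w_{i,C}(a)$. The definition of $u$ gives $w\le1/u$. If $B\ge\sigma$, then (4) and the nonnegativity of $q$ on $[0,1]$ yield

$$\mathbf 1\{w>B\}\le\mathbf 1\{u<1/B\}\le(\gamma+\sigma/B)\,q(u).$$

Integrating against $\pi_i$ proves the first inequality. For $B<\sigma$ that inequality is trivial.

Next, if $u>1/\sigma$, then $\min\{w,B\}\le\sigma$. If $u\le1/\sigma$, then (4) gives

$$\min\{w,B\}\le\min\{1/u,B\}(\gamma+\sigma u)\,q(u)\le(\gamma B+\sigma)\,q(u).$$

In both cases $\min\{w,B\}\le\sigma+(\gamma B+\sigma)q(u)$. Integrating proves the second inequality. ∎

*Proof of Proposition 4.2.* We use the following form of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6). For $i\in[N]$, let $X_i$ be the average of $n_i$ iid variables in $[0,B_i]$ with second moment at most $V_i$. The averages need not be independent of each other. Then

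$$\mathbb E\max_i|X_i-\mathbb EX_i|\le\sqrt{2\ell\max_i\frac{V_i}{n_i}}+\frac\ell3\max_i\frac{B_i}{n_i}. \tag{5}$$

By Lemma 4.1, Step 1 finds a partition with all $\Phi_{i,C}\le1$. The same lemma gives

$$0\le v(\pi_i)-\mathbb E\widehat v_n(\pi_i)\le\pi_i(w_{i,C}>B)\le\gamma+\sigma/B.$$

The summands of $\widehat v_n(\pi_i)$ lie in $[0,B]$, and their second moment is at most

$$\sum_a\pi_C(a)\min\{w_{i,C}(a),B\}^2\le\sum_a\pi_i(a)\min\{w_{i,C}(a),B\}\le2\sigma+\gamma B.$$

The regret of the empirical maximizer is at most the largest bias plus $2\max_i|\widehat v_n(\pi_i)-\mathbb E\widehat v_n(\pi_i)|$. Moreover, the allocation in Step 2 satisfies

$$\frac\ell{n_C}\le\frac{r^2}\sigma\qquad\text{and}\qquad\frac\ell{n_C}\le\frac\kappa{|C|}.$$

For $B=\sigma/r$, inequality (5) now gives

$$\mathbb E[\mathcal R(\widehat\pi_n)]\le\gamma+r+2\sqrt{4r^2+2\gamma r}+\tfrac23r\le\gamma+3\sqrt{\gamma r}+6r.$$

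For $B=\infty$ there is no bias. Since $w_{i,C}\le|C|$, the summands lie in $[0,|C|]$ and have second moment at most $2\sigma+\gamma|C|$. Hence

$$\mathbb E[\mathcal R(\widehat\pi_n)]\le2\sqrt{4r^2+2\gamma\kappa}+\tfrac23\kappa\le4r+4\sqrt{\gamma\kappa},$$

where the last step uses $\kappa\le\gamma$. ∎

### A.2 Constructing $k$-equivalent families

A *profile* is a nonnegative function $\omega$ on the nonempty subsets of $[N]$ whose *overlaps*

$$\overline\omega(J):=\sum_{U\supseteq J}\omega(U)$$

equal $1$ on all singletons. A family *realizes* $\omega$ if each arm has a type $U_a\subseteq[N]$ and a mass $\mu_a>0$ such that

$$\pi_i(a)=\mu_a\mathbf 1\{i\in U_a\},\qquad \sum_{a:\,U_a=U}\mu_a=\omega(U)\quad(U\ne\emptyset).$$

In such a family, policy $i$ has private mass $\omega(\{i\})$, and

$$w_{i,C}(a)=\frac{|C|}{|U_a\cap C|}\qquad\text{for }i\in U_a\cap C. \tag{6}$$

**Lemma A.1.** *Let $\omega^1,\dots,\omega^L$ be profiles whose overlaps agree for $1\le|J|\le k$. Then they have mutually $k$-equivalent realizations on a common finite action set.*

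*Proof.* Consider the tuples $(z^1,\dots,z^L)$ of nonnegative functions on the nonempty subsets of $[N]$ whose overlaps agree for $1\le|J|\le k$. They form a polyhedral cone defined by constraints with integer coefficients. By the Minkowski–Weyl theorem, this cone is generated by finitely many integer points. We may thus write

$$(\omega^l)_l=\sum_t\mu_t\,(z_t^l)_l$$

with $\mu_t>0$ and integer points $(z_t^l)_l$ of the cone.

For family $l$ and each $t$, create a batch containing $z_t^l(U)$ arms of type $U$ and mass $\mu_t$, for every nonempty $U$. Add arms of empty type until all families have the same number of arms.

Fix $J$ with $|J|\le k$ and a nonempty $W\subseteq J$. By inclusion–exclusion, the number of arms in batch $t$ with $U_a\cap J=W$ is

$$\sum_{W\subseteq W'\subseteq J}(-1)^{|W'\setminus W|}\,\overline{z_t^l}(W').$$

This does not depend on $l$. Between any two families, we can therefore match these arms for each $t$ and $W$. The remaining arms are equal in number and have probability zero under all policies in $J$. Matching them arbitrarily completes $\tau_J$. ∎

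We need two classical facts about a polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[-1,1]$ (Rivlin, 1990). Markov's inequality states that $|P'|\le d^2$ on $[-1,1]$. The extremal property of $T_d$ states that $|P(x)|\le T_d(|x|)$ for $|x|\ge1$.

**Lemma A.2.** *Let $d\ge1$ and $m\ge2d$ be integers, and let $S:=[m/\sigma,m]\cap\mathbb Z$. There are probability vectors $\alpha$ on $\{0\}\cup S$ and $\beta$ on $S$ such that*

$$\sum_s\alpha_sP(s)=\sum_s\beta_sP(s)$$

*for all polynomials $P$ of degree at most $d$. Moreover, $\alpha_0>0$ and $\alpha_0\ge(1-4d^2/m)\gamma_d$.*

*Proof.* Since $|S|\ge\lfloor m/2\rfloor+1>d$, the quantity $\|P\|_S:=\max_S|P|$ is a norm on these polynomials. Let $\Lambda$ be the norm of the functional $P\mapsto P(0)$. By the Hahn–Banach theorem, there is $c\in\mathbb R^S$ with

$$\|c\|_1=\Lambda,\qquad P(0)=\sum_{s\in S}c_sP(s).$$

Taking $P=1$ shows that the positive part $c^+$ has total mass $Z:=(1+\Lambda)/2$ and the negative part $c^-$ has mass $Z-1$. Put

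$$\alpha:=(\delta_0+c^-)/Z,\qquad \beta:=c^+/Z.$$

These probability vectors have matching moments, and $\alpha_0=2/(1+\Lambda)>0$.

For the last claim we may assume $m>4d^2$. Let $\|P\|$ be the supremum norm on $[m/\sigma,m]$. This interval has length at least $m/2$, and each of its points is within distance one of $S$. Markov's inequality gives

$$\|P\|\le\|P\|_S+\frac{4d^2}m\|P\|.$$

The extremal property gives $|P(0)|\le T_d(\frac{\sigma+1}{\sigma-1})\|P\|$. Hence $\Lambda\le T_d(\frac{\sigma+1}{\sigma-1})/(1-4d^2/m)$, and the bound on $\alpha_0$ follows. ∎

We extend $\alpha$ and $\beta$ by zero to $\{0,\dots,m\}$ and write $(s)_j:=s(s-1)\cdots(s-j+1)$. A uniformly random $s$-element subset of an $m$-element set contains $j$ given elements with probability $(s)_j/(m)_j$.

### A.3 Proof of Proposition 4.4

Apply Lemma A.2 with $m=N-1$ and $d=k$. Define

$$\eta_0:=0,\qquad\eta_s:=\beta_{s-1}\frac{m-s+1}{s}\quad(1\le s\le m).$$

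For $o\in[N]$ and $U\subseteq[N]\setminus\{o\}$ with $|U|=s$, set

$$\omega^o(U\cup\{o\}):=\alpha_s\Big/\binom ms,\qquad
\omega^o(U):=\eta_s\Big/\binom ms\quad(U\neq\emptyset).$$

Let $|J|=j+1$ with $0\le j\le k-1$. Then

$$\overline{\omega^o}(J)=
\begin{cases}
\displaystyle\sum_s\alpha_s\frac{(s)_j}{(m)_j}, & o\in J,\\[2ex]
\displaystyle\sum_s(\alpha_s+\eta_s)\frac{(s)_{j+1}}{(m)_{j+1}}, & o\notin J.
\end{cases}$$

The difference of these two expressions, multiplied by $(m)_{j+1}$, equals

$$\sum_s\alpha_s(m-s)(s)_j-\sum_{s\ge1}\eta_s\,s\,(s-1)_j
=\sum_s(\alpha_s-\beta_s)(m-s)(s)_j.$$

This vanishes, because $(m-s)(s)_j$ has degree at most $k$ in $s$. The overlaps of order at most $k$ therefore depend only on $|J|$. For $j=0$ they equal $\sum_s\alpha_s=1$. So the $\omega^o$ are profiles, and Lemma A.1 provides mutually $k$-equivalent realizations.

Policy $o$ has private mass $g:=\omega^o(\{o\})=\alpha_0$. If a type of positive mass meets $[N]\setminus\{o\}$ in $s\ge1$ elements, then $s\in S$ or $s-1\in S$. In both cases $s\ge m/\sigma$. By (6), the cluster $[N]\setminus\{o\}$ has weights at most $\sigma$. The singleton $\{o\}$ has weights at most one. ∎

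### A.4 Proof of Theorem 4.6

**Lemma A.3.** *Fix a family of $N\ge2$ policies in which policy $o$ has private mass $g>0$. Suppose that a procedure satisfies $\mathbb E\,\#\{t:I_t=o\}\le\nu$ on this family, where $\nu>0$. Then, for some bandit,*

$$\mathbb E[\mathcal R(\widehat\pi_n)]\ge\frac1{20}\min\big\{g,\sqrt{g/\nu}\big\}.$$

*Proof.* Let $\Delta:=\frac14\min\{1,(g\nu)^{-1/2}\}$. Consider two bandits in which the private arms of $o$ have Bernoulli rewards with mean $\frac12+\Delta$ and $\frac12-\Delta$, respectively. All other arms pay $\frac12$ deterministically. Policy $o$ has value $\frac12\pm g\Delta$, and all others have value $\frac12$. A wrong decision on whether to select $o$ thus costs $g\Delta$.

The law of $(I_t,A_t)_{t\le n}$ is the same in both bandits, and the expected number of pulls of private arms of $o$ is at most $g\nu$. Since $\Delta\le\frac14$, the KL divergence between the two laws of the data is at most

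$$g\nu\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9g\nu\Delta^2\le\frac9{16}.$$

By Pinsker's inequality, their total variation distance is below $3/5$. In one of the two bandits, the decision is therefore wrong with probability at least $1/5$. The expected regret there is at least $g\Delta/5$. ∎

*Proof of Theorem 4.6.* For the upper bound, use (3) if $\kappa\le\gamma$. Otherwise use (2) together with $3\sqrt{\gamma r}\le\frac32(\gamma+r)$. In both cases

$$\mathcal R_k^*(n)\le8\big(r+\min\{\gamma,\sqrt{\gamma\kappa}\}\big)\le16\,\rho(n/\ell).$$

For the first term of the lower bound, put $L:=(M-1)\lfloor\sigma\rfloor$, so that $M\sigma/3\le L<\min\{N,n\}$. Take $L$ distinct point masses and $N-L$ copies of one further point mass. This family is $(M,\sigma)$-clusterable: use $M-1$ clusters of size $\lfloor\sigma\rfloor$ and one cluster for the copies.

One of the first $L$ indices is run at most $n/L$ times in expectation, and it has private mass one. Lemma A.3 gives

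$$\mathcal R_k^*(n)\ge\frac1{20}\sqrt{\frac Ln}\ge\frac1{35}\sqrt{\frac{M\sigma}n}. \tag{7}$$

For the second term, note that $\gamma_k\ge e^{-2\theta}\gamma\ge\gamma/6$, because $e^{2\theta}=\frac{\sqrt\sigma+1}{\sqrt\sigma-1}<6$.

Suppose first that $8k^2\le N-1$. The families of Proposition 4.4 are $(2,\sigma)$-clusterable and have $g\ge\gamma_k/2\ge\gamma/12$. A $k$-wise procedure uses the same law of $(I_t)_t$ on all of them. Choose an index $o$ that is run at most $n/N$ times in expectation, and apply Lemma A.3 to $\Pi_N^{(o)}$. This gives

$$\mathcal R_k^*(n)\ge\frac1{240}\min\big\{\gamma,\sqrt{\gamma N/n}\big\}. \tag{8}$$

Suppose instead that $8k^2\ge N$. Since $\cosh^2(k\theta)\ge k^2\theta^2\ge k^2/\sigma$, we have

$$\gamma N\le6\gamma_kN\le\frac{6\sigma N}{k^2}\le24M\sigma.$$

In this case (8) follows from (7). Combining (7) and (8) yields $\rho(n)\le275\,\mathcal R_k^*(n)$. ∎

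## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Apply Lemma A.2 with $m=b-1$ and $d=k-1$. For $U\subseteq[b]$ with $|U|=s+1$, set

$$\omega^F(U):=\alpha_s\Big/\binom ms,\qquad\omega^G(U):=\beta_s\Big/\binom ms.$$

For $|J|=j+1\le k$, the two overlaps are

$$\sum_s\alpha_s\frac{(s)_j}{(m)_j}\qquad\text{and}\qquad\sum_s\beta_s\frac{(s)_j}{(m)_j}.$$

They are equal, and for $j=0$ both are one. Lemma A.1 gives $k$-equivalent realizations $F$ and $G$.

Every $F_x$ has private mass

$$g=\alpha_0\ge\Big(1-\frac{4(k-1)^2}{b-1}\Big)\gamma\ge\Big(1-\frac{4k^2}b\Big)\gamma.$$

By (6), the nonzero weights of $G$ have the form $(m+1)/(s+1)$ with $s\in S$. They are at most $m/s\le\sigma$. ∎

### B.2 Proof of Theorem 5.2

The upper bound is (2). For the lower bound we may assume that its left-hand side is positive, so $b>4k^2$.

Label $b^2$ of the indices by pairs $(y,x)\in[b]^2$, and call $y$ the group of the index. Give each group its own copy of the action set from Lemma 5.1. In the family $\Pi^y$, group $y$ is a copy of $F$ and all other groups are copies of $G$. The remaining $N-b^2$ policies play one additional arm.

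The families $\Pi^1,\dots,\Pi^b$ are mutually $k$-equivalent, because the permutations can be chosen separately on each copy of the action set. Each is $(M,\sigma)$-clusterable: use $b$ singletons for group $y$, one cluster for each other group, and one for the remaining policies. This makes at most $2b\le M$ clusters.

Draw $(Y,X)$ uniformly from $[b]^2$ and use the family $\Pi^Y$. The private arms of policy $(Y,X)$ pay one, and all other arms pay zero. That policy has value $g$, and all others have value zero.

The law of $(I_t)_t$ does not depend on $(Y,X)$. Hence the index $(Y,X)$ is run with probability at most $n/b^2$.

Couple the procedure with a second run that has the same indices, actions and internal randomness, but in which all rewards are zero. Unless $(Y,X)$ is run, the two outputs coincide. Given $Y$, the output of the second run is independent of $X$, so it equals $(Y,X)$ with probability at most $1/b$. Averaged over $(Y,X)$, the expected regret is therefore at least

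$$g\Big(1-\frac1b-\frac n{b^2}\Big)\ge\gamma\Big(1-\frac{4k^2+1}b-\frac n{b^2}\Big).$$

Finally, the asymptotic assumptions imply $r\to0$, $n/b^2\to0$ and $b\to\infty$. Both bounds then converge to $\gamma$. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 6.1, part 1

For a nonnegative function $f$ on a finite set $C$, with average $\bar f_C$, let

$$\operatorname{ent}_Cf:=\frac1{|C|}\sum_{i\in C}f(i)\log\frac{f(i)}{\bar f_C}.$$

For $2\le k\le|C|$ we have

$$\frac{\log k}{\log|C|}\operatorname{ent}_Cf\ \le\ \binom{|C|}k^{-1}\sum_{J\subseteq C,\,|J|=k}\operatorname{ent}_Jf\ \le\ \operatorname{ent}_Cf. \tag{9}$$

The first inequality is Theorem 1.1 of Bristiel and Caputo (2024). The second is Jensen's inequality for $x\mapsto x\log x$.

Define $\widetilde D(C):=D(C)$ if $|C|\le k$, and otherwise

$$\widetilde D(C):=\frac{|C|}k\binom{|C|}k^{-1}\sum_{J\subseteq C,\,|J|=k}D(J).$$

These quantities agree on $k$-equivalent families. With $f_a(i):=\pi_i(a)$, we have $D(C)=|C|\sum_a\operatorname{ent}_Cf_a$. Summing (9) over the arms gives

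$$\frac{\log k}{\log N}\,D(C)\le\widetilde D(C)\le D(C).$$

The rule that minimizes $\sum_{C\in\mathcal C}\widetilde D(C)$ over partitions into at most $M$ clusters, breaking ties in a fixed order, is thus $k$-wise and has the stated ratio. ∎

### C.2 Proof of Theorem 6.1, part 2

Apply Lemma 5.1 with $b=\lfloor\sqrt N\rfloor\ge10k^2$ and $\sigma=k^2$. The inequality $\operatorname{artanh}x\le x/(1-x^2)$ gives $(k-1)\theta\le1$. Therefore $g\ge0.6/\cosh^2(1)>1/4$.

On two disjoint copies of the action set, define two families indexed by $(x,y)\in[b]^2$:

$$\pi_{(x,y)}:=\tfrac12F_x\oplus\tfrac12G_y,\qquad
\pi'_{(x,y)}:=\tfrac12G_x\oplus\tfrac12F_y.$$

In both, the remaining $N-b^2$ policies play one additional arm. Any $k$ indices involve at most $k$ values of $x$ and at most $k$ values of $y$. Hence the two families are $k$-equivalent.

Cluster the first family by $x$ and the second by $y$, with one more cluster for the remaining policies. Each grid policy then has KL divergence at most $\frac12\log\sigma=\log k$ to its barycenter. For both families,

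$$D_M^*\le b^2\log k. \tag{10}$$

The $F_x$ are distinct, and by 2-equivalence so are the $G_x$. Each family therefore contains $b^2>M$ distinct policies, which gives $D_M^*>0$.

Now fix a partition $\mathcal C$ with at most $N^{3/4}$ clusters, and denote its costs on the two families by $D(\mathcal C)$ and $D'(\mathcal C)$. Let $(X,Y)$ be uniform on $[b]^2$, let $Z$ be its cluster, and draw $A\sim\pi_{(X,Y)}$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Since the mean minimizes the average KL divergence,

$$\frac{D(\mathcal C)}{b^2}\ge\mathbb E\,\mathrm D_{\mathrm{KL}}(\pi_{(X,Y)}\Vert\pi_Z)\ge\mathsf I(X,Y;A\mid Z)\ge\mathsf I(X;A\mid Z).$$

Let $E$ be the event that $A$ lies in the first copy and is private to a member of $F$. This event is determined by $A$, has probability $g/2$, and is independent of $(X,Y)$. On $E$, the action determines $X$. Consequently,

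$$\mathsf H(X\mid A,Z)\le(1-g/2)\,\mathsf H(X\mid Z),$$

and so $D(\mathcal C)\ge\frac{gb^2}2\mathsf H(X\mid Z)$. By symmetry, $D'(\mathcal C)\ge\frac{gb^2}2\mathsf H(Y\mid Z)$. Adding the two bounds gives

$$D(\mathcal C)+D'(\mathcal C)\ge\frac{gb^2}2\,\mathsf H(X,Y\mid Z)\ge\frac{b^2}8\log\frac{b^2}{N^{3/4}}\ge\frac{b^2\log N}{64}.$$

The last step uses $b^2\ge N/2$ and $N^{1/8}\ge2$.

A $k$-wise rule has the same law on the two families. On one of them, its expected cost is therefore at least $b^2\log N/128$. Comparing with (10) completes the proof. ∎
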